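# Label-free Sigma-point Filtering with Nonlinear Unknown Inputs: The Minimax Rate for Bounded Dynamic Systems with Generic Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filters for systems with nonlinear unknown inputs (UIs) often rely on a UI model trained on recorded states and inputs. We ask whether the optimal filter can be learned from measurements alone, even with fewer sensors than states. We consider $n$ states, a known bounded sensor with $m$ channels, and additive Gaussian noises with known positive definite covariances. The state model is an unknown measurable map with a known bound, and the UI follows an unknown time-invariant law that depends on the current state. For almost every sensor in the sense of prevalence, including $m=1$, we prove that the minimax excess mean-square state error after $t$ measurements is
$$\exp\big[-\Theta\big((\log t)^{\beta}(\log\log t)^{1-\beta}\big)\big],\qquad \beta=\min(1,m/n).$$
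A sigma-point filter whose weights solve a convex quadratic program attains this rate. For the whole posterior law, we characterize the sensors that permit learning and show that none gives a faster rate. If the state model is known and injective in the UI, and the UI is a function of the state plus Gaussian noise, the UI estimate is also asymptotically optimal under analyticity assumptions. Two case studies give an explicit scalar sensor that permits learning and a family of sensors that do not.

## I. Introduction

Autonomous machines must infer both their internal states and the external excitations acting on them, which are modelled as *unknown inputs* (UIs). They often have very few sensors for this purpose. The soft actuator in [1], for instance, has nine bending angles, two contact forces and one embedded flex sensor. Its estimator is trained with motion cameras and a load cell. We call such recordings of states and UIs *labels*.

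Kitanidis [2] obtained a minimum-variance unbiased filter for linear systems with arbitrary UIs, and Gillijns and De Moor [3] added the UI estimate. Both need at least as many outputs as independent UIs. Guo et al. [4] characterized the nonlinear systems whose state can be estimated robustly under arbitrary UIs. Loo et al. [1] instead coupled a sigma-point Kalman filter to a state-dependent UI model, obtained from a quasi-static approximation or from labels. They left open how to reduce the dependence of this model on prior data.

Several works dispense with labels. Moon and Weissman [5] constructed universal filters for finite-alphabet signals seen through a known invertible channel. Ghosh et al. [6] trained a state estimator on linear measurements alone, and Norén et al. [7] proposed a variational method for nonlinear measurements. However, the experiments in [8] found that two label-free methods fail with fewer linear measurements than states. For unknown linear systems, Ye et al. [9] use additional queries of the state to learn a state estimator.

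To our knowledge, no existing result guarantees optimal label-free state filtering with fewer sensors than states, uniformly over a nonparametric class of dynamics. Our contributions concern bounded state models, state-dependent UIs, known bounded sensors and known nondegenerate Gaussian noises.

1. We construct a label-free sigma-point filter (LF-SPF). It learns the posterior law of the state, uniformly over this class, for every sensor for which any filter can.
2. We prove that almost every sensor qualifies, even a scalar one, and determine the minimax rate up to constants in the exponent. The matching lower bound holds in mean-square for almost every sensor, and for the posterior law for every sensor.
3. For a known analytic state model that is injective in the UI, we show that a bounded analytic UI model and its Gaussian noise covariance can also be learned for almost every sensor.

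The analysis builds on several known ideas. Passing from output predictions to states by inverting the observation map follows van Handel [10], who treats known dynamics. Combining nets with small-ball estimates for a random observable follows Sauer et al. [11]. Generic completeness is studied in a different setting by Andrews [12]. The entropy and moment arguments for Gaussian mixtures follow [13], [14], and the forgetting argument uses the conditional minorization technique of [15]. The main new steps are Propositions 2 and 3.

Section II presents the filter and Section III its analysis. Section IV gives two case studies, Section V discusses the results, and Section VI concludes.

## II. Sigma-point Filter with Label-free Unknown Input Estimation

For $t\ge1$, let
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and $y_t\in\mathbb R^m$. The UI is drawn from a Markov kernel,
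$$u_t\sim\pi(\cdot\mid x_t),\tag{2}$$
using fresh randomness independent of the noises. This includes the model $u_t=\phi(x_t)+\varepsilon_t$ of [1] for any measurable $\phi$. The standing assumptions are as follows.

- **(A1)** The noises $w_t,v_t$ are independent zero-mean white Gaussian sequences with known positive definite covariances. After linear changes of coordinates, both covariances are identities.
- **(A2)** The map $f$ is measurable with values in a known ball $K=\{|z|\le\rho\}$, $\rho>0$. Also $x_1=z_0+w_0$, where $z_0\in K$ is independent of the noises.
- **(A3)** The sensor $h$ is known and measurable, and $|h|\le H$ for some $H\ge1$.

Let $\gamma$ be the standard Gaussian density in any dimension, $\|\cdot\|_\gamma$ the norm of $L^2(\gamma)$, and $e_\alpha$ the orthonormal Hermite polynomials. A state density $p$ produces the output density
$$\mathcal Op(y)=\int\gamma(y-h(x))\,p(x)\,dx.\tag{3}$$
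The LF-SPF performs the following steps at time $t$.

*Step 1 - Initialization:* Let $\ell$ be the largest integer such that
$$2^{m(\ell+1)}(2+2H^2)^k\le t^{1/4},\qquad k=\lceil8H^2(\ell+1)\rceil .$$
Thus $\ell\asymp\log t$. The estimates are arbitrary until $\ell\ge1$. Put $J=\lfloor\sqrt t\rfloor$, and choose $O(t)$ sigma-points $\zeta_i\in K$ forming a $t^{-1/n}$-net of $K$.

*Step 2 - Output Modelling:* From the windows $Z_i=(y_{iJ-\ell},\dots,y_{iJ})$, $1\le i<J$, form
$$\hat\varrho(Z)=\frac1{J-1}\sum_{i}\sum_{|\alpha|\le k}e_\alpha(Z_i)e_\alpha(Z).\tag{4}$$
Write $Z=(Y,y)$, where $y$ is the last output, and set $\hat\varrho_0(Y)=\int\hat\varrho(Y,y)\gamma(y)\,dy$.

*Step 3 - State Prediction:* Let $Y_t=(y_{t-\ell},\dots,y_{t-1})$. Set $\hat p_t^-=\sum_iW_i\,\gamma(\cdot-\zeta_i)$, where the probability vector $W$ minimizes
$$\big\|\hat\varrho(Y_t,\cdot)-\hat\varrho_0(Y_t)\,\mathcal O\hat p_t^-/\gamma\big\|_\gamma .\tag{5}$$

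*Step 4 - State Correction:*
$$\hat p_t(x)\propto\gamma(y_t-h(x))\,\hat p_t^-(x),\qquad \hat x_t=\int x\,\hat p_t(x)\,dx.\tag{6}$$

*Step 5 - Nonlinear UI Estimation:* Suppose that $f$ is known and $u_t=\phi(x_t)+\varepsilon_t$ with $\varepsilon_t\sim N(0,\mathrm E)$, where $\theta=(\phi,\mathrm E)$ lies in a given class $\mathcal U$. Let $q_\theta$ be the stationary density of two consecutive outputs. Obtain $\hat\varrho_2$ from $\hat\varrho$ by integrating all but the last two outputs against $\gamma$. Set
$$(\hat\phi,\hat{\mathrm E})\in\arg\min_{\theta\in\mathcal U}\|\hat\varrho_2-q_\theta/\gamma\|_\gamma,\qquad \hat u_t=\int\hat\phi\,\hat p_t .\tag{7}$$

Steps 1–4 use neither $f$ nor $\pi$, and take no derivatives. Apart from Gaussian integrals involving $h$, they require only empirical averages and one convex quadratic program in $O(t)$ variables. As in [1], the UI estimate uses the posterior state law.

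## III. Stochastic Convergence Analysis

Section III-A reduces the state error to a prediction error, and Section III-B bounds the output prediction error. Section III-C proves the main result, and Section III-D treats the UI.

Let $p_t^-$ and $p_t$ be the true conditional densities of $x_t$ given $y_{1:t-1}$ and $y_{1:t}$, and let $\bar x_t$ be the mean of $p_t$. The excess mean-square error of an estimate is
$$\mathbb E|\hat x_t-x_t|^2-\mathbb E|\bar x_t-x_t|^2=\mathbb E|\hat x_t-\bar x_t|^2 .$$
Write $z_t=f(x_t,u_t)$, and let $\Lambda(\cdot\mid x)$ be its law given $x_t=x$. Since $x_t=z_{t-1}+w_{t-1}$, the error $\hat p_t^--p_t^-$ always belongs to
$$\mathcal D=\{(\mu-\mu')*\gamma:\ \mu,\mu'\text{ probability measures on }K\}.$$
The positive constants $c,C$ may change between lines. They never depend on $t$, $f$, $\pi$ or the initial law.

### A. State Error Propagation

We use the standard Hermite relations
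$$\frac{\gamma(\cdot-s)}{\gamma}=\sum_\alpha\frac{s^\alpha e_\alpha}{\sqrt{\alpha!}},\qquad \sum_{|\alpha|=j}\frac{s^{2\alpha}}{\alpha!}=\frac{|s|^{2j}}{j!},\qquad \int e_\alpha^2\,\gamma(\cdot-s)\le\big(1+\max_is_i^2\big)^{|\alpha|}.\tag{8}$$
The last holds because the one-dimensional integral of degree $j$ equals $\sum_i\binom ji s^{2i}/i!$. Note also that $\|p\|_1\le\|p/\gamma\|_\gamma$.

**Lemma 1.** *Let $\nu$ be a signed measure of variation at most 2 on $\{|s|\le H\}\subset\mathbb R^m$, and let $L\ge1$.*

*(a) If $\nu$ annihilates all polynomials of degree at most $L$, then $\|\nu*\gamma\|_1\le(C/L)^{L/2}$.*

*(b) If a polynomial $g$ has degree at most $L$ and $|g|\le1$ on that ball, then $|\int g\,d\nu|\le(CL)^L\|\nu*\gamma\|_1^{1/2}$.*

*Proof.* In (a), relation (8) gives the bound $2(\sum_{j>L}H^{2j}/j!)^{1/2}$. In (b), the absolute values of the coefficients of $g$ sum to at most $C^L$. Moreover $\int s^\alpha d\nu=\sqrt{\alpha!}\int e_\alpha\,(\nu*\gamma)$. By Cauchy–Schwarz and (8), the square of this moment is at most $2\,\alpha!\,(1+H^2)^{|\alpha|}\|\nu*\gamma\|_1$. ∎

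For all $x,x',y$, and all nonnegative functions $a,b$ with finite positive integrals,
$$\frac{\gamma(y-h(x))}{\gamma(y-h(x'))}\le e^{\lambda(y)},\quad\lambda(y)=2H|y|+H^2,\qquad \Big\|\frac a{\int a}-\frac b{\int b}\Big\|_1\le\frac{2\|a-b\|_1}{\int a}.\tag{9}$$
Apply the second inequality to the Bayes update and integrate over $y_t$. Since $\hat p_t^-$ depends only on $y_{1:t-1}$, this gives the first bound in
$$\mathbb E\|\hat p_t-p_t\|_1\le2\,\mathbb E\|\hat p_t^--p_t^-\|_1,\qquad \mathbb E|\hat x_t-\bar x_t|^2\le C\big(\mathbb E\|\hat p_t-p_t\|_1\big)^{1/2}.\tag{10}$$
For the second, use
$$|\hat x_t-\bar x_t|^2\le\|\hat p_t-p_t\|_1\int|x|^2(\hat p_t+p_t)\le Ce^{\lambda(y_t)}\|\hat p_t-p_t\|_1$$
and Cauchy–Schwarz.

Set $c_0=\int\inf_{z\in K}\gamma(x-z)\,dx>0$. Each transition of $(x_t)$ contracts total variation by the factor $1-c_0$, so there is a unique stationary law. The exact filter also forgets its initial law.

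**Lemma 2.** *For every $A$ there is $c>0$ with the following property. If $\sum_{j=1}^{\ell}|y_j|\le A\ell$, then the conditional densities of $x_{\ell+1}$ given $y_{1:\ell}$, computed from any two laws of $z_0$, differ in $L^1$ by at most $2e^{-c\ell}$.*

*Proof.* Define the backward likelihoods by $b_{\ell+1}=1$ and
$$b_j(x)=\gamma(y_j-h(x))\int(b_{j+1}*\gamma)(z)\,\Lambda(dz\mid x).$$
Let $\eta_j=\log(\sup b_j/\inf b_j)$. If $1\le b\le e^\eta$ and $z,z'\in K$, Cauchy–Schwarz gives
$$(b*\gamma)(z)\le e^{|z-z'|^2/2}\,(b^2*\gamma)(z')^{1/2}\le e^{2\rho^2+\eta/2}\,(b*\gamma)(z').$$
Hence $\eta_j\le\lambda(y_j)+2\rho^2+\eta_{j+1}/2$. Summing shows that $\sum_j\eta_j\le C\ell$, so $\eta_j\le2C$ for at least half of the indices.

Given the observations, $(z_j)$ is a Markov chain whose transitions do not depend on the initial law. From $z_{j-1}=z$ it first draws $x_j$ with density
$$\frac{\gamma(x-z)b_j(x)}{(b_j*\gamma)(z)}\ge e^{-\eta_j}\gamma(x-z),$$
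and then draws $z_j$ from a kernel depending only on $x_j$. This step contracts total variation by the factor $1-c_0e^{-\eta_j}$. Multiplying these factors proves the lemma. ∎

### B. Sigma-point Weight Updates

**Lemma 3.** *Under (A1)–(A3), $\mathbb E\|\mathcal O(\hat p_t^--p_t^-)\|_1\le Ct^{-c}$.*

*Proof.* Let $p_Y^\circ$ be the stationary conditional density of the next state given $\ell$ outputs $Y$. Since $|y_j|\le H+|v_j|$, the hypothesis of Lemma 2 fails with probability at most $e^{-\ell}$ when $A$ is large. Therefore $\mathbb E\|p_t^--p^\circ_{Y_t}\|_1\le Ct^{-c}$.

It remains to compare $\hat p_t^-$ with $p^\circ_{Y_t}$. The joint law of $Z_1,\dots,Z_{J-1},Y_t$ is within $2J(1-c_0)^{J-\ell-1}$ in $L^1$ of the law of independent stationary windows. The error being estimated is at most 2, so we may assume independence and stationarity.

Let $\varrho$ be the stationary density of $Z_i$ divided by $\gamma$, and define $\varrho_0$ as in Step 2. A window is a vector of squared length at most $H^2(\ell+1)$ plus independent standard Gaussian noise. There are at most $2^{k+m(\ell+1)}$ multi-indices in (4). Splitting the error into bias and variance, (8) gives
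$$\mathbb E\|\hat\varrho-\varrho\|_\gamma^2\le\sum_{j>k}\frac{(H^2(\ell+1))^j}{j!}+\frac{2^{m(\ell+1)}(2+2H^2)^k}{J-1}\le e^{-\ell}+\frac{t^{1/4}}{J-1}.\tag{11}$$

Fix $Y_t=Y$. Put $o=\mathcal Op_Y^\circ/\gamma$ and $\hat o=\mathcal O\hat p_t^-/\gamma$, so that $\varrho(Y,\cdot)=\varrho_0(Y)\,o$. Moving the mixing measure of $p_Y^\circ$ to the nearest sigma-points gives a feasible $o'$ with $\|o'-o\|_\gamma\le Ct^{-1/n}$. All three functions have norm at most $e^{H^2/2}$.

Let $\delta(Y)=\|\hat\varrho(Y,\cdot)-\varrho(Y,\cdot)\|_\gamma$, which also bounds $|\hat\varrho_0(Y)-\varrho_0(Y)|$. Optimality in (5) gives
$$\varrho_0\|\hat o-o\|_\gamma\le\|\hat\varrho_0\hat o-\hat\varrho\|_\gamma+C\delta\le\|\hat\varrho_0o'-\hat\varrho\|_\gamma+C\delta\le\varrho_0\|o'-o\|_\gamma+C\delta .$$
The density of $Y_t$ is $\varrho_0\gamma$. Integrating against $\gamma(Y)\,dY$ and using (11) finishes the proof. ∎

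### C. Minimax Convergence Results

We need three classical polynomial inequalities. Here $|B|$ denotes volume.

**Lemma 4** (Markov–Kellogg [16], Remez–Brudnyi–Ganzburg [17], Chebyshev). *Let $g$ be a real polynomial of degree at most $L$, and let $B\subset\mathbb R^j$ be a ball of radius $R$. For every measurable $B'\subset B$ of positive volume,*
$$\sup_B|\nabla g|\le\frac{L^2}R\sup_B|g|,\qquad \sup_B|g|\le\Big(\frac{4j|B|}{|B'|}\Big)^L\sup_{B'}|g|.$$
*On the concentric ball of radius $R'\ge R$, one has $|g|\le(2R'/R)^L\sup_B|g|$.*

Call $h$ **complete** if the only $p\in\mathcal D$ with $\mathcal Op=0$ is $p=0$.

To define "almost every", let $h_0$ be a bounded measurable sensor that is $C^1$ on $I=[0,1]^n$. Fix an integer $\sigma\ge2$. Fix a smooth function $0\le\psi\le1$, supported inside $I$ and equal to a positive constant near its centre. For a dyadic cube $Q\subset I$ of side $r_Q$, let $\psi_Q$ be $\psi$ composed with the rescaling of $Q$ onto $I$. Set
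$$h(x)=h_0(x)+\psi(x)\,\mathrm Ax+(1,0,\dots,0)^T\sum_Qa_Q\,r_Q^{\sigma}\,\psi_Q(x),\tag{12}$$
where the $a_Q$ and the entries of the matrix $\mathrm A$ are independent and uniform on $[-1,1]$. The perturbation converges in $C^{\sigma-1}$, and scaling $\psi$ makes it arbitrarily small.

A property holds for **almost every sensor** if it has probability one under (12) for every $(h_0,\sigma,\psi)$. Such a property is prevalent, in the sense of [18], in $C^j_b(\mathbb R^n,\mathbb R^m)$ for each finite $j\ge1$.

Define the minimax risks
$$\mathcal R_t=\inf_{\hat x_t}\sup\mathbb E|\hat x_t-\bar x_t|^2,\qquad \mathcal T_t=\inf_{\hat p_t}\sup\mathbb E\|\hat p_t-p_t\|_1 .$$
The infima range over all estimators based on $y_{1:t}$, $h$ and $\rho$. The suprema range over all $d$, $f$, $\pi$ and initial laws satisfying (A2). Put
$$m_*=\min(m,n),\qquad\beta=m_*/n,\qquad\Gamma_t=(\log t)^\beta(\log\log t)^{1-\beta}.$$

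**Theorem 1.** *Consider (1)–(2) under (A1)–(A3), with any $n,m\ge1$.*

*(i) If $h$ is complete, both worst-case errors of the LF-SPF tend to zero. Otherwise $\inf_t\mathcal T_t>0$.*

*(ii) Almost every sensor is complete and admits constants $c,C>0$ such that, for all large $t$,*
$$e^{-C\Gamma_t}\le\mathcal R_t\le e^{-c\Gamma_t},\qquad e^{-C\Gamma_t}\le\mathcal T_t\le e^{-c\Gamma_t}.$$
*The LF-SPF attains both upper bounds.*

*(iii) Every sensor satisfies $\mathcal T_t\ge e^{-C\Gamma_t}$ for some $C$ and all large $t$.*

*Proof.* The argument has two stages. Propositions 1–3 determine how well $\mathcal O$ can be inverted on $\mathcal D$. The second stage converts this into bounds on the risks. Throughout, $D$ is a large integer.

**Proposition 1.** *(a) For each $a\ge1$, the set $\mathcal D$ has an $L^1$-net of radius $D^{-aD}$ and log-cardinality at most $C_aD^{n+1}\log D$.*

*(b) Fix a ball $B\subset I$. For large $D$, every $p\in\mathcal D$ with $\|p\|_1\ge D^{-D}$ satisfies $|p|\ge D^{-3D}$ on at least half of $B$.*

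*Proof.* (a) By (8), truncating the Hermite series of $p/\gamma$ at degree $3aD$ causes an error below $D^{-aD}/2$. The truncations form a bounded set in a space of dimension $O(D^n)$. A volume argument supplies the net.

(b) Write $p=\Delta*\gamma=\gamma P$, where $P(x)=\int e^{x\cdot z-|z|^2/2}\Delta(dz)$. Let $P_0$ be the Taylor polynomial of $P$ of degree $3D-1$. For $|x|\le R\le D$ we have $|P-P_0|\le(CR/D)^{3D}$.

If the conclusion fails, then $|P_0|\le(C/D)^{3D}$ on half of $B$. Take $R=3\sqrt{D\log D}$. By Lemma 4, first $|P_0|$ and then $|P|$ are at most
$$(CR/D)^{3D}=D^{-(3/2-o(1))D}\qquad\text{on }|x|\le R.$$
Gaussian tails give $\int_{|x|>R}|p|\le D^{-2D}$. Thus $\|p\|_1<D^{-D}$, a contradiction. ∎

The next two propositions share some preparation. Enlarge $H$ to bound every realization of (12). These realizations are uniformly Lipschitz on $I$. Because of the matrix $\mathrm A$, the Jacobian of $h$ at the centre of $I$ almost surely has rank $m_*$.

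For a dyadic number $r$, let $h^-$ be $h$ with the coefficients of all cubes of side $r$ set to zero. Then $|h-h^-|\le r$. Let $Q$ be such a cube and let $x\in Q$. Suppose that $p$ is bounded and Lipschitz on $I$. Suppose also that $\partial_1g$ is bounded and Lipschitz, with constants $D^C$, on a convex set containing $h(Q)\cup h^-(Q)$. The mean value theorem then gives
$$\int_Q[g(h)-g(h^-)]\,p=r^{\sigma+n}\Big(\int\psi\Big)\Big[a_Q\,\partial_1g(h^-(x))\,p(x)+O(D^Cr)\Big].\tag{13}$$

**Proposition 2.** *Let $\mathcal P\subset L^1(\mathbb R^n)$ be uniformly bounded and uniformly Lipschitz on $I$. Suppose there is $n'\ge1$ such that, for every $a\ge1$, it has $D^{-aD}$-nets of log-cardinality at most $C_aD^{n'+1}\log D$. For almost every sensor there are a ball $B\subset I$ and a constant $C$ with the following property.*

*For large $D$, every $p\in\mathcal P$ with $|p|\ge D^{-3D}$ on at least half of $B$ admits a polynomial $g$ such that*
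$$\deg g\le CD^{n'/m_*},\qquad\sup_{|s|\le H}|g(s)|\le1,\qquad\Big|\int g(h)\,p\Big|\ge D^{-CD}.$$

*Proof.* By the rank property, almost surely there are a rational ball $B\subset I$ and an integer $A$ such that
$$|\{x\in B:|h(x)-s|<\delta\}|\le A\delta^{m_*}\qquad\text{for all }s\text{ and all }\delta>0.\tag{14}$$
There are countably many pairs $(B,A)$, so we fix one. Put $\epsilon=D^{-3D}$, choose a dyadic $r\in(\epsilon^3/2,\epsilon^3]$, and let $\tau=r^{\sigma+n+1}$. Let $N=\lceil A_1D^{n'}\rceil$, and let $L$ be the least odd integer above $A_2N^{1/m_*}$. The constants $A_1,A_2$ are chosen below.

Let $[p]$ be the supremum of $|\int g(h)p|$ over polynomials of degree at most $2mL$ that are bounded by 1 on $|s|\le H$. This seminorm is at most $\|p\|_1$. For a fixed $p$ as in the statement, we claim that
$$\mathbb P\big(\text{(14) holds and }[p]\le\tau\big)\le\epsilon^N.\tag{15}$$

Let $T_L$ be the Chebyshev polynomial, and define
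$$\kappa(s)=\left(\frac{T_L(|s|/(2H))}{L|s|/(2H)}\right)^{2m}.$$
Since $L$ is odd, $\kappa$ is a polynomial of degree $2m(L-1)$ with $\kappa(0)=1$. On $|s|\le2H$ it satisfies
$$0\le\kappa(s)\le\min\{1,(2H/(L|s|))^{2m}\},$$
and it is $CL^2$-Lipschitz there by Lemma 4. Hence, for points $s_i$ in the ball $|s|\le H$ that are separated by $\delta=M/L$,
$$\sum_{i\ne j}\kappa(s_i-s_j)\le C\sum_{l\ge1}l^{m-1}\Big(\frac{2H}{Ml}\Big)^{2m}\le\frac12,\tag{16}$$
provided the constant $M$ is large.

Condition on $h^-$. We may assume that (14) holds for some choice of the remaining coefficients. Select points $x^1,\dots,x^N\in B$ successively, with $|p(x^i)|\ge\epsilon$ and with $s_i=h^-(x^i)$ separated by $\delta$. Each selection excludes volume at most $A(2\delta)^{m_*}$. All $N$ selections are therefore possible if $A_2$ is large in terms of $A$, $B$ and $M$.

Since $r=o(\delta)$, these points lie in distinct cubes of side $r$. Call their coefficients $a_1,\dots,a_N$, and condition on all the others. Let $g_j$ be the polynomial with $\partial_1g_j=\kappa(\cdot-s_j)$ that vanishes when its first argument is zero. Then $|g_j|\le H$ on $|s|\le H$.

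If two vectors $a,a'$ both give $[p]\le\tau$, then (13) yields
$$\Big|\sum_i\kappa(s_i-s_j)\,p(x^i)\,(a_i-a_i')\Big|\le D^Cr\qquad\text{for every }j.$$
By the diagonal dominance (16), $\max_i|a_i-a_i'|\le2D^Cr/\epsilon\le\epsilon$. All such vectors thus lie in one cube of side $\epsilon$, which proves (15).

The functions $p$ in the statement have a $\tau/2$-net, chosen among themselves, of log-cardinality at most $C'D^{n'+1}\log D$. Here $C'$ does not depend on $A_1$. For $A_1>C'$, the sum of (15) over this net is summable in $D$. By Borel–Cantelli, almost surely on the event (14), all these $p$ satisfy $[p]\ge\tau/2$ for large $D$. ∎

**Proposition 3.** *Let $m<n$, and let $L=\lfloor c_1D^{n/m}\rfloor$ for a sufficiently small constant $c_1\in(0,1)$.*

*(a) For every sensor and large $D$, there is $p\in\mathcal D$ with $\|p\|_1\ge D^{-CD}$ and*
$$\int g(h)\,p=0\qquad\text{whenever }\deg g\le L.\tag{17}$$

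*(b) For almost every sensor and large $D$, there is $p\in\mathcal D$ satisfying (17) and $|\int x\,h_1(x)\,p(x)\,dx|\ge D^{-CD}$.*

*Proof.* Let $\mathcal Z=\frac{\rho}{\sqrt nD}\{0,\dots,D-1\}^n\subset K$. For a function $\varphi$, put
$$\langle\varphi\rangle=\Big(\int\varphi\,\gamma(\cdot-z)\Big)_{z\in\mathcal Z},\qquad V(h)=\{\langle g(h)\rangle:\deg g\le L\}.$$
Then $\dim V(h)\le N:=(L+1)^m\le2c_1^mD^n$.

Let $\mathcal X\subset I$ be any translate of $D^{-2n-2}\{0,\dots,D-1\}^n$. Up to diagonal factors bounded above and below, the matrix $(\gamma(x-z))_{z\in\mathcal Z,x\in\mathcal X}$ is the $n$-fold tensor power of a Vandermonde matrix. Its nodes are $\omega^j$, $0\le j<D$, where $\omega=\exp(\rho D^{-2n-3}/\sqrt n)$. They lie in $[1,2]$ and have gaps at least $cD^{-2n-3}$. Lagrange interpolation therefore gives
$$\big\|(\gamma(x-z))^{-1}\big\|\le D^{bD},\qquad b=n(2n+4).\tag{18}$$

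(a) Choose a nonzero vector $\Delta\perp V(h)$ with $\sum_z|\Delta_z|=2$. Its entries sum to zero, so $p=\sum_z\Delta_z\gamma(\cdot-z)$ belongs to $\mathcal D$ and satisfies (17). By (18), $|p|\ge D^{-CD}$ at some point of $\mathcal X$. Since $\mathcal D$ is uniformly Lipschitz, $\|p\|_1\ge D^{-CD}$ for a larger $C$.

(b) Almost surely, for some $i$, the map $x\mapsto(h(x),x_i)$ is a submersion at the centre of $I$. Hence there are a rational closed ball $S\subset\mathbb R^m$ and an integer $A$ such that
$$\text{each }s\in S\text{ has preimages }x,x'\in[\tfrac14,\tfrac34]^n\text{ under }h\text{ with }|x_i-x'_i|\ge1/A.\tag{19}$$
Fix one of the countably many triples $(i,S,A)$. Let $r$ be the largest dyadic number below $D^{-(b+2)D}$, and let $\tau=r^{\sigma+n+1}$. We show that, almost surely on the event (19),
$$\operatorname{dist}\big(\langle x_ih_1\rangle,V(h)\big)>\tau\qquad\text{for large }D.\tag{20}$$
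Part (b) then follows by taking $\Delta$ proportional to the component of $\langle x_ih_1\rangle$ orthogonal to $V(h)$, normalized as in (a).

Condition on $h^-$, assuming that (19) holds for some choice of the remaining coefficients. Call a cube $Q$ of side $r$ *active* if the $r$-neighbourhood of $h^-(Q)$ lies in $S$. Condition also on the inactive coefficients. Let $h^0$ be the sensor with the active coefficients set to zero, and let $\Pi$ be the orthogonal projection onto $V(h^0)^\perp$.

We have $\Pi\langle g(h)\rangle=\Pi\langle g(h)-g(h^0)\rangle$ and $|g(h)-g(h^0)|\le\sup_S|\partial_1g|$. Consequently, for $\deg g\le L$ and $\xi\in\mathbb R$,
$$(\partial_1g,\xi)\longmapsto\Pi\langle g(h)-\xi x_ih_1\rangle\tag{21}$$
is a well-defined linear map. Give its domain the norm $\max(\sup_S|\partial_1g|,|\xi|)$. The domain has dimension at most $N+1$, and the map has norm at most $CD^n$.

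If the inequality in (20) fails, some unit vector has image of norm at most $\tau$. Then some member of a fixed net of the unit sphere, of size at most $\tau^{-2(N+1)}$, has image of norm at most $2\tau$.

Fix a member $(\partial_1g,\xi)$ of this net. There are $s\in S$, at distance at least $cL^{-2}$ from $\partial S$, and $x\in[\frac14,\frac34]^n$ such that
$$|h^-(x)-s|\le r,\qquad|\partial_1g(s)-\xi x_i|\ge1/(8A).$$
Indeed, if $|\xi|\ge1/4$, take the centre of $S$ and one of its two preimages in (19). Otherwise $\sup_S|\partial_1g|=1$, and Lemma 4 supplies such an $s$ with $|\partial_1g(s)|\ge1/2$.

Place the grid $\mathcal X$ with a corner at $x$. Its diameter is $o(L^{-2})$, because $L\le D^n$. Its points therefore lie in distinct active cubes. By Lemma 4, each $x'\in\mathcal X$ satisfies $|\partial_1g(h^-(x'))-\xi x_i'|\ge1/(16A)$.

Let $a\in[-1,1]^{\mathcal X}$ collect the coefficients of these cubes, and condition on all the others. By (13), and the same expansion for $x_ih_1$,
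$$\langle g(h)-\xi x_ih_1\rangle=\text{constant}+r^{\sigma+n}\Big(\int\psi\Big)\big(\mathrm Ma+O(D^Cr)\big),$$
where $\mathrm M_{z,x'}=\gamma(x'-z)\,[\partial_1g(h^-(x'))-\xi x'_i]$. By (18), $\|\mathrm M^{-1}\|\le16AD^{bD}$.

Thus the image in (21) has norm at most $2\tau$ only if $a$ lies within $D^{-D}$ of a fixed affine space of dimension at most $N$. Covering the relevant part of that space by balls of radius $D^{-D}$ bounds this probability by $(CD^{n+D})^N(2D^{-D})^{D^n}$. The sum over the net is at most
$$\exp\big[(C'(N+1)-D^n/2)\,D\log D\big],$$
with $C'$ independent of $c_1$. For small $c_1$ this is summable in $D$, and Borel–Cantelli proves (20). ∎

We turn to the second stage of the proof of Theorem 1.

*Upper bounds.* Let $\Omega(\delta)=\sup\{\|p\|_1:p\in\mathcal D,\ \|\mathcal Op\|_1\le\delta\}$. Lemma 3 and Markov's inequality give, for some $c>0$,
$$\mathbb E\|\hat p_t^--p_t^-\|_1\le\Omega(t^{-c})+Ct^{-c}.\tag{22}$$
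The set $\mathcal D$ is compact in $L^1$, being a continuous image of a weakly compact set of pairs of measures. If $h$ is complete, it follows that $\Omega(\delta)\to0$ as $\delta\to0$. With (10), this proves the first half of (i).

For almost every sensor, apply Propositions 1 and 2 with $n'=n$. Then apply Lemma 1(b) to the image of $p\,dx$ under $h$. For large $D$ and all $p\in\mathcal D$, this gives
$$\|p\|_1\ge D^{-D}\quad\Longrightarrow\quad\|\mathcal Op\|_1\ge\exp(-CD^{1/\beta}\log D).$$
In particular $h$ is complete. Taking $D=\lfloor c'(\log t/\log\log t)^\beta\rfloor$ with small $c'$ yields $\Omega(t^{-c})\le D^{-D}\le e^{-c''\Gamma_t}$. Now (22) and (10) give the upper bounds in (ii).

*Lower bounds.* We use Le Cam's two-point method. Given $p=(\mu^0-\mu^1)*\gamma\in\mathcal D$, take $d=n$ and $f(x,u)=u$ for $u\in K$. Under hypothesis $j\in\{0,1\}$, draw $z_0$ and all UIs independently from $\mu^j$.

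The outputs are then independent, with a common density $q_j$. Let $P_j$ be the density of $y_{1:t}$. The posterior $p_t^j$ and its mean $\bar x^j$ depend only on $y_t$, and $\|P_0-P_1\|_1\le t\|\mathcal Op\|_1$. The triangle inequality gives
$$\mathcal T_t\ge\frac12\int\|p_t^0-p_t^1\|_1\min(P_0,P_1),\qquad\mathcal R_t\ge\frac14\int|\bar x^0-\bar x^1|^2\min(P_0,P_1).\tag{23}$$

Applying (9) with the reciprocal likelihood shows that $\|p\|_1\le2e^{\lambda(y_t)}\|p_t^0-p_t^1\|_1$. Restrict the first integral in (23) to $|y_t|\le C$. We obtain
$$\mathcal T_t\ge c\|p\|_1\qquad\text{whenever }t\|\mathcal Op\|_1\le1/2.\tag{24}$$
If $h$ is not complete, this proves the second half of (i).

Let $m<n$, and take $D=\lceil C''(\log t/\log\log t)^{m/n}\rceil$ with large $C''$. By Lemma 1(a), condition (17) implies $\|\mathcal Op\|_1\le t^{-2}$. Also $D\log D\asymp\Gamma_t$. Proposition 3(a) and (24) give (iii).

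For the mean-square bound, take $p$ from Proposition 3(b). Since $v_t$ is independent of $x_t$,
$$\int x\,h_1\,p=\int y^{(1)}\big(\bar x^0q_0-\bar x^1q_1\big)\,dy,$$
where $y^{(1)}$ is the first coordinate of $y$. By (9), $|\bar x^j|\le Ce^{\lambda(y)}$. Cauchy–Schwarz therefore gives
$$D^{-CD}\le C\big(\mathbb E_0|\bar x^0-\bar x^1|^2\big)^{1/2}+C/t .$$
By the same inequality, replacing $P_0$ with $\min(P_0,P_1)$ changes $\mathbb E_0|\bar x^0-\bar x^1|^2$ by at most $Ct^{-1/2}$. Since $D^{-CD}=t^{-o(1)}$, (23) yields $\mathcal R_t\ge e^{-C\Gamma_t}$.

Finally, let $m\ge n$, so that $\Gamma_t=\log t$. Take point masses at $0$ and $(t^{-2},0,\dots,0)$. Then $ct^{-2}\le\|p\|_1\le t^{-2}$, and (24) gives (iii). Along the segment joining these points, the derivative of the first posterior mean coordinate is its posterior variance. By (9), this variance is at least $e^{-\lambda(y_t)}$. Hence (23) gives $\mathcal R_t\ge ct^{-4}$. This completes the proof of Theorem 1. ∎

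**Remarks.**

- The exponent $m/n$ compares two counts. The outputs resolve about $L^m$ moments, with $L\asymp\log t/\log\log t$. Specifying the predicted state law to accuracy $D^{-D}$ takes about $D^n$ moments.
- The exceptional set of sensors does not depend on $f$ or $\pi$. One sensor serves all admissible dynamics, including discontinuous ones.
- Suppose the UIs are bounded and $f(x,u)=f_0(x)+\mathrm Gu$ on their range, with known bounded $f_0$ and known injective $\mathrm G$. For almost every sensor, the UI estimate $\mathrm G^\dagger(\int x\,\hat p_{t+1}^--\int f_0\,\hat p_t)$ then has excess error at most $e^{-c\Gamma_t}$ for every $\pi$. This follows by conditioning (1) on $y_{1:t}$ and using (22).

### D. Nonlinear UI Errors

We now treat UIs that are not linearly separable. Call a real map on $\mathbb R^n$ *$b$-analytic* if it extends holomorphically to $|\operatorname{Im}x|<1/b$ and is bounded there by $b$. Every feedforward sigmoid network with a hidden layer and no skip connections is $b$-analytic for some $b$.

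**Theorem 2.** *In addition to (A1)–(A3), assume the following for a known $b\ge1$.*

- *The map $f$ is known, each $f(\cdot,u)$ is $b$-analytic, and each $f(x,\cdot)$ is injective.*
- *The UI is $u_t=\phi(x_t)+\varepsilon_t$ with white noise $\varepsilon_t\sim N(0,\mathrm E)$. The pair $(\phi,\mathrm E)$ lies in the class $\mathcal U$ of all pairs with $\phi$ $b$-analytic and $b^{-1}\mathrm I\preceq\mathrm E\preceq b\mathrm I$.*

*Then, for any $m\ge1$ and almost every sensor, the estimate (7) satisfies*
$$\sup_{\mathcal U}\ \mathbb E\big|\hat u_t-\mathbb E[u_t\mid y_{1:t}]\big|^2\longrightarrow0 .$$
*Moreover, in probability, $\hat{\mathrm E}\to\mathrm E$ and $\hat\phi\to\phi$ uniformly on compact sets.*

*Proof.* Let $\mathcal A_j$ consist of the real functions that extend holomorphically to $|\operatorname{Im}x|<1/j$ with $|p(x)|\le je^{-|\operatorname{Re}x|^2/4}$. To approximate them within $\epsilon$ in $L^1$, use Taylor polynomials of degree $O(\log(1/\epsilon))$ on $O(\log^{n/2}(1/\epsilon))$ cubes of fixed size. This gives nets of log-cardinality $O(\log^{3n/2+1}(1/\epsilon))$. Proposition 2 therefore applies with $n'=2n$.

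A nonzero analytic function vanishes only on a null set, so its modulus exceeds $D^{-3D}$ on half of $B$ for large $D$. On the other hand, $\mathcal Op=0$ forces $\int g(h)p=0$ for all polynomials $g$. Hence, for almost every sensor, $\mathcal O$ is injective on the vector space $\mathcal A=\bigcup_j\mathcal A_j$, which contains all Gaussian mixtures over $K$.

Suppose that $q_\theta=q_{\theta'}$. Injectivity shows that the two stationary state densities equal a common $p>0$. Next,
$$q_\theta(y,\cdot)=\mathcal O(\nu_y*\gamma),\qquad\nu_y=\int\gamma(y-h(x))\,p(x)\,\Lambda_\theta(\cdot\mid x)\,dx .$$
Thus the measures $\nu_y$ also agree for the two parameters. Their moments are $\mathcal O(pF_\alpha)(y)$, where
$$F_\alpha(x)=\int f(x,u)^\alpha\,N(u;\phi(x),\mathrm E)\,du .$$
Each $F_\alpha$ is bounded and holomorphic on the strip, so $pF_\alpha\in\mathcal A$. Therefore all the $F_\alpha$ agree, and $\Lambda_\theta(\cdot\mid x)=\Lambda_{\theta'}(\cdot\mid x)$ for every $x$. An injective Borel map on $\mathbb R^d$ sends distinct laws to distinct laws. It follows that $\theta=\theta'$.

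By Montel's theorem, $\mathcal U$ is compact under locally uniform convergence. If $\theta'\to\theta$, the state transition laws converge in total variation at each $x$. The contraction factor $1-c_0$ and dominated convergence then give convergence of the stationary laws of consecutive states. So $\theta\mapsto q_\theta/\gamma\in L^2(\gamma)$ is a continuous injection on a compact set, and its inverse is uniformly continuous.

By (11) and the mixing estimate preceding it, $\|\hat\varrho_2-q_\theta/\gamma\|_\gamma\to0$ in probability, uniformly in $\theta$. Hence $(\hat\phi,\hat{\mathrm E})$ is uniformly consistent. Finally, for every $R$,
$$\big|\hat u_t-\mathbb E[u_t\mid y_{1:t}]\big|\le b\|\hat p_t-p_t\|_1+\sup_{|x|\le R}|\hat\phi-\phi|+2b\int_{|x|>R}p_t .$$
The left side is at most $2b$. Take expectations, let $t\to\infty$ using Theorem 1, and then let $R\to\infty$. ∎

## IV. Illustrative Examples

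Both alternatives in Theorem 1(i) occur among sensors given by simple formulas.

### A. Case Study 1: A complete scalar sensor

Let
$$h=\tanh\Psi,\qquad\Psi(x)=\sum_{i=1}^n(\vartheta_ix_i+\sin x_i).$$
We show that $h$ is complete, for every $\rho$, for Lebesgue-almost every $\vartheta\in(0,1)^n$.

The critical points of $\Psi$ are nondegenerate and have coordinates $\pm\arccos(-\vartheta_i)+2\pi k_i$, $k\in\mathbb Z^n$. Their values are
$$\sum_i\big(\pm\chi(\vartheta_i)+2\pi k_i\vartheta_i\big),\qquad\chi(a)=a\arccos(-a)+\sqrt{1-a^2}.$$
Since $\chi$ is strictly convex, equality of the values at two distinct critical points is a nontrivial analytic equation in $\vartheta$. For almost every $\vartheta$, all critical values are therefore distinct.

Suppose $p=\Delta*\gamma\in\mathcal D$ and $\mathcal Op=0$. Then $\int e^{\mathrm i\xi\Psi}p=0$ for every real $\xi$. Apply stationary phase [19, Section 7.7] on a $2\pi$-periodic partition of unity. The phases on different period cells differ by constants, and all derivatives of $p$ have Gaussian decay, so the remainders are summable. We obtain
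$$\sum_{\nabla\Psi(x)=0}\kappa_x\,p(x)\,e^{\mathrm i\xi\Psi(x)}=O(1/\xi)\qquad(\xi\to\infty),$$
where the $\kappa_x$ have a common nonzero modulus. Averaging over $\xi$ against each exponential shows that $p$ vanishes at every critical point.

In particular, $p$ vanishes on a lattice $x^0+2\pi\mathbb Z^n$. The measure $e^{x^0\cdot z-|z|^2/2}\Delta(dz)$ thus annihilates every function $e^{2\pi k\cdot z}$. By Stone–Weierstrass, $\Delta=0$.

### B. Case Study 2: Polynomial features

Let $m<n$, and let $h$ be a bounded measurable function of a polynomial map $P:\mathbb R^n\to\mathbb R^m$. A linear map followed by a sigmoid is one example. We show that $\inf_t\mathcal R_t>0$.

Linear algebra over the rational functions gives a nonzero polynomial vector field $X$ with $(\nabla P)X=0$. For smooth $\varphi$ supported inside $K$, put $p=\operatorname{div}(X\,(\varphi*\gamma))$. Integration by parts shows that the image of $p\,dx$ under $P$ vanishes. Thus $\mathcal Op=0$.

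Some $\varphi$ gives $p\ne0$. Otherwise $\operatorname{div}X(x)=X(x)\cdot(x-z)$ for all $z$ inside $K$, which forces $X=0$. Moreover, the identity
$$x_i(\varphi*\gamma)=(z_i\varphi-\partial_i\varphi)*\gamma$$
shows that each $x^\alpha p$ has the form $\Delta*\gamma$, with $\Delta$ smooth and supported in $K$.

Some moment of $p$ is nonzero. Choose $\alpha$ of least order with $\mathcal O(x^\alpha p)\ne0$, and remove one factor $x_i$ from $x^\alpha$. This gives $p'$ with $\mathcal Op'=0$ and $\mathcal O(x_ip')\ne0$. After scaling, $p'\in\mathcal D$. The two corresponding systems have the same output law and different posterior means. By (23), $\inf_t\mathcal R_t>0$.

## V. Results and Discussions

### A. Baselines

A natural baseline is a filter trained with state labels. Replace the last output of each window $Z_i$ by the state $x_{iJ}$, and replace $\mathcal O$ in (5) by the identity. The label is again a bounded vector plus independent Gaussian noise. The proof of Lemma 3 therefore applies, with $\max(H,\rho)$ and $\max(m,n)$ in Step 1, and gives a polynomial rate for every sensor.

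| Data | Sensor | Worst-case excess mean-square state error |
|---|---|---|
| With state labels | Any | At most $t^{-c}$ |
| No labels | Almost every, $m\ge n$ | $t^{-\Theta(1)}$ |
| No labels | Almost every, $m<n$ | $\exp[-\Theta((\log t)^{m/n}(\log\log t)^{1-m/n})]$ |
| No labels | Function of $m<n$ polynomials | Bounded away from zero |

For generic sensors with $m<n$, removing labels raises the number of samples needed for excess error $\epsilon$ from polynomial to quasi-polynomial in $1/\epsilon$. The last row is consistent with the failures observed for linear measurements in [8].

### B. Limitations

The constants in Theorem 1(ii) depend on the sensor and are not estimated. They may be very unfavourable near an incomplete sensor. The lower bounds use a fully actuated plant, so a known underactuated plant may allow faster learning. Theorem 2 and Case Study 1 give convergence without a rate, and Step 5 is not claimed to be computationally efficient.

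Our assumptions exclude unbounded state models, time-varying UI laws and noise-free recurrent states. They therefore do not cover the experiments of [1] as implemented. We report no numerical experiments.

## VI. Conclusion

For bounded dynamics with state-dependent UIs and known nondegenerate Gaussian noises, almost every known bounded sensor allows the optimal state filter to be learned from measurements alone. One channel suffices, and the ratio $m/n$ determines the minimax rate, which the LF-SPF attains. Under the analyticity and injectivity assumptions of Theorem 2, the same measurements also give an asymptotically optimal nonlinear UI estimate. Open problems include the sharp rate for known underactuated plants and the extension to UIs with their own memory.
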